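\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cr}{\mathsf{P}}
\newcommand{\BP}{\textsf{BP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Brownian motion characterizes second order regret bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
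\maketitle

\begin{abstract}
We determine which regret bounds in terms of the comparator's variance are achievable in prediction with expert advice. Let $V_T(i)$ be the sum of squared instantaneous regrets to expert $i$, and ask for regret at most $F_i(V_T(i))$ to each expert. For every number $N$ of experts, this is impossible if the probabilities that Brownian motion crosses the curves $F_i$ sum to more than $1$. It is possible, up to an explicit discretization term, if they sum to less than $1$. For $\epsilon$-quantile regret the threshold is $\epsilon N$. It follows that the iterated logarithm in Squint and Adapt-ML-Prod is necessary, even for two experts. We also obtain the exact minimax constant under a variance budget for every $N$ and $\epsilon$. Finally, for monotone guarantees that involve the whole covariation matrix of the regrets, we prove that the small-step adversarial game has the same value as a control problem for It\^o martingales.
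\end{abstract}

\section{Introduction}\label{sec:intro}

Second order bounds for prediction with expert advice replace the number of rounds by a cumulative variance \cite{CMS07}. Quantile bounds replace the number of experts by the inverse of the fraction of good experts \cite{CFH09}. Whether the two can be combined depends on the variance. For the variance under the learner's weights they cannot \cite{MZ21}. For a variance weighted by the curvature of a potential they can, as shown by Freund, Harvey, Portella, Qi and Wang \cite{FHPQW26} and by Luo \cite{Luo26}. The third choice is the \emph{comparator's variance} $V_T(i)$, used by Adapt-ML-Prod \cite{GSE14} and Squint \cite{KE15}. Their bounds contain a term $\log\log T$ or $\log\log V_T(i)$, and we know of no earlier proof that such a term is needed.

Freund et al.\ derive their algorithm from a separable potential that solves the backward heat equation. They end by asking how It\^o processes are related to the experts game, since an algorithm designed for the former turns out to work against arbitrary sequences. We give an exact answer for the comparator's variance. For any $N$ and any nondecreasing functions $F_i$, the guarantee ``regret to each expert $i$ is at most $F_i(V_T(i))$'' passes from achievable to impossible at
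\begin{equation}\label{eq:threshold}
\sum_{i=1}^N\Pr\bigl(\text{Brownian motion ever exceeds }F_i\bigr)=1
\end{equation}
(Theorem~\ref{thm:main}). Below the threshold, a separable backward heat potential achieves the guarantee up to a discretization term. Above it, no algorithm does. Here are three consequences.
\begin{itemize}
\item With losses in $[0,1]$ and any $N\ge2$, regret $\sqrt V\,\psi(V)+O(1)$ is achievable if and only if $\psi$ passes Kolmogorov's integral test. A factor $\sqrt{\log\log T}$ is needed even if $T$ is known.
\item If the comparators have variance below $V$, the minimax $\epsilon$-quantile regret is $z_\epsilon\sqrt V$ plus a logarithmic term, where $\Pr(|Z|>z_\epsilon)=\epsilon$ for a standard normal $Z$. This holds for every $N$.
\item Every prior on learning rates gives a Squint-type bound that cannot be lowered at any value of the variance, even by an algorithm that knows $\epsilon$.
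\end{itemize}

\paragraph{The It\^o process as the worst case.}
The threshold \eqref{eq:threshold} reflects a more general fact. Consider any monotone guarantee on the regret vector and its covariation matrix. Theorem~\ref{thm:ito} shows, roughly, that nature can break it with arbitrarily small steps exactly when some It\^o martingale breaks it with probability one.

\paragraph{Lower bounds and discretization.}
The learner influences $V_T(i)$, so it may try to loosen a bound by inflating the variance. Lower bounds based on random losses do not control this. Our adversary moves two experts at a time, in a direction on which the learner's loss is zero, and keeps the sum of the conditional crossing probabilities from falling. For the upper bound we convert a continuous-time potential to discrete time by a minimization over its time variable. The conversion needs no smoothness, convexity or self-concordance.

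\paragraph{Related work.}
Building algorithms from supermartingales is a known technique \cite{CV10,KE15}, as is using tail probabilities as potentials \cite{CFHW96,Sch01,FO02,LS14}. The upper half of Theorem~\ref{thm:main} belongs to this tradition. The matching lower bounds for drifting games \cite{Sch01} count rounds and need many experts, whereas \eqref{eq:threshold} is exact already for $N=2$. Exact values for every $N$ are known under a budget on the best expert's loss \cite{AWY08}. When time is counted in rounds, explicit solutions reach five experts for a fixed horizon \cite{CD26}; see \cite{HLPR23} for the anytime problem with two experts.

Equivalences between regret bounds and martingale inequalities appear in \cite{RS17,FRS18}, for bounds determined by the data. The variances here depend also on the learner's play, and the criterion in Theorem~\ref{thm:ito} is an almost sure one. That theorem parallels the two representations of curvature flow, by a deterministic game \cite{KS06} and by a stochastic target problem \cite{ST03}. Vovk \cite{Vov12} showed that Wiener measure governs betting on a single continuous path timed by its quadratic variation, and Ramdas et al.\ \cite{RRLK20} showed that admissible sequential tests rest on martingales. We use mixture boundaries from \cite{RS70} and the device of letting an expert abstain from \cite{CV09}. Moving two coordinates at a time is borrowed from pipage rounding \cite{AS04}.

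\section{Problem setup}\label{sec:setup}

\noindent\textbf{Symbols and notation.}
We write $[N]=\{1,\dots,N\}$, $\Delta^{N-1}$ for the simplex and $\one$ for the all-ones vector. Inequalities between vectors are coordinatewise, and $\preceq$ is the semidefinite order. Throughout, $W$ is a standard Brownian motion started at $0$. For a process $X$, $[X]$ is its matrix of quadratic covariations. In discrete time this is the sum of the outer products of the increments.

\paragraph{Learning from expert advice.}
Fix $N\ge2$ and $B>0$. In round $j$ the learner picks $\bp_j\in\Delta^{N-1}$ as a function of the past. Nature then picks $\bell_j\in\R^N$ with $\max_{i,i'}|\ell_{j,i}-\ell_{j,i'}|\le B$. Define
\[
\br_j=\langle\bp_j,\bell_j\rangle\one-\bell_j,\qquad
\bx_T=\sum_{j\le T}\br_j,\qquad
\Sigma_T=\sum_{j\le T}\br_j\br_j^{\top},\qquad
V_T(i)=(\Sigma_T)_{ii}.
\]
Thus $x_{T,i}$ is the regret to expert $i$. We always have $\|\br_j\|_\infty\le B$ and $\langle\bp_j,\br_j\rangle=0$. Adding a multiple of $\one$ to $\bell_j$ leaves $\br_j$ unchanged, so $B=1$ is the usual game with losses in $[0,1]$.

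A \emph{boundary} is a nondecreasing, right-continuous function $F:[0,\infty)\to[0,\infty]$. Its \emph{crossing probability} is
\[
\Cr(F)=\Pr\bigl(W_t>F(t)\text{ for some }t\ge0\bigr).
\]
Expert $i$ \emph{violates} $F$ at round $T$ if $x_{T,i}>F(V_T(i))$. A quantile guarantee at level $\epsilon=k/N$ says that at every round fewer than $k$ experts violate their boundaries. The regret to the $k$-th best expert is then at most $F_i(V_T(i))$ for one of the $k$ best experts $i$. The case $k=1$ is a guarantee against every expert.

\section{Crossing probabilities as coordinates in continuous time}\label{sec:continuous}

This section is informal, and the proofs do not depend on its reasoning. Give each expert its own clock $V(i)$, and consider the conditional crossing probability
\begin{equation}\label{eq:crossing}
u_F(x,t)=\Pr\bigl(x+W_s>F(t+s)\text{ for some }s\ge0\bigr).
\end{equation}
Below the boundary it solves the backward heat equation
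\begin{equation}\label{eq:bhe}
\partial_tu+\tfrac12\partial_{xx}u=0.
\end{equation}
A regret increment $r$ moves the state from $(x,v)$ to $(x+r,v+r^2)$. The second order terms therefore cancel:
\[
u(x+r,v+r^2)=u(x,v)+r\,\partial_xu(x,v)+O(|r|^3).
\]
So, for small steps, the total $\sum_iu_{F_i}(x_i,V(i))$ changes linearly in $\br$.

\paragraph{Both players can preserve the total.}
The learner keeps the total constant by playing $p_i\propto\partial_xu_{F_i}$. A violating expert contributes $1$, so a total below $k$ rules out $k$ violations.

Nature can keep the total from decreasing. As long as two experts have values strictly between $0$ and $1$, some nonzero $\br\perp\bp$ is supported on them, and one of $\pm\br$ does not lower the total. No other expert's regret or clock moves. Each step uses up variance, and in the end at most one value is fractional. A total above $k$ then forces $k$ violations.

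\section{The Brownian-potential algorithm in discrete time}\label{sec:algorithm}

\begin{definition}\label{def:potential}
A Borel function $u:\R\times[0,\infty)\to[0,\infty)$ is a \textbf{Brownian potential} if it is nondecreasing in $x$ and $\E\,u(x+W_\tau,t+\tau)\le u(x,t)$ for all $(x,t)$ and all almost surely finite stopping times $\tau$.
\end{definition}

The function $u_F$ is an example: by the strong Markov property, the left side is the probability of a crossing at some time $s\ge\tau$. Another is the Squint-type potential
\begin{equation}\label{eq:mixture}
u^\pi(x,t)=\int e^{\eta x-\eta^2t/2}\,\pi(d\eta)
\end{equation}
for a probability measure $\pi$ on $(0,\infty)$ that makes the integral finite. Indeed $u^\pi(x+W_s,t+s)$ is a continuous nonnegative martingale.

To pass to discrete time, we let the time variable $t$ run ahead of the variance $v$, at a price. Fix $\delta\in(0,1]$, put $\alpha_m=2^{-m}$, and define
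\begin{align}
\Lambda(t,v)&=\sum_{m\ge1}\frac1{m(m+1)}\exp\Bigl(\frac{\alpha_m}{B^2}\Bigl(t-\frac v{1-\alpha_m}\Bigr)\Bigr),\notag\\
\phi(x,v)&=\inf_{t\ge0}\bigl\{u(x,t)+\delta\Lambda(t,v)\bigr\},\label{eq:phi}\\
g(x,v)&=\inf_{0<b\le B}\frac{\phi(x,v)-\phi(x-b,v+b^2)}{b}.\label{eq:slope}
\end{align}

\begin{lemma}[Discretization]\label{lem:discrete}
For every Brownian potential, $0\le g(x,v)<\infty$ and
\[
\phi(x+r,v+r^2)\le\phi(x,v)+g(x,v)\,r\qquad\text{for all }|r|\le B.
\]
\end{lemma}

The proof is in Section~\ref{sec:discretization}. The resulting algorithm is shown in Figure~\ref{fig:BP}.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
\BP$(u_1,\dots,u_N;\delta)$ algorithm

\smallskip
Obtain $\phi_i,g_i$ from $u_i$ by \eqref{eq:phi} and \eqref{eq:slope}. Start from $x_{0,i}=V_0(i)=0$. In round $j$:
\begin{enumerate}
\item Play $p_{j,i}\propto g_i(x_{j-1,i},V_{j-1}(i))$, or any $\bp_j$ if all these weights vanish.
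\item Observe $\bell_j$, and set $x_{j,i}=x_{j-1,i}+r_{j,i}$ and $V_j(i)=V_{j-1}(i)+r_{j,i}^2$.
\end{enumerate}}}
\caption{The Brownian-potential algorithm.}\label{fig:BP}
\end{figure}

\paragraph{From potentials to regret bounds.}
The cost of discretization is that bounds are evaluated at the slightly later time
\begin{equation}\label{eq:clock}
t_\delta(v)=\min_{m\ge1}\Bigl\{\frac v{1-\alpha_m}+\frac{B^2}{\alpha_m}\log\frac{m(m+1)}\delta\Bigr\}\ \ge\ v.
\end{equation}
This function is continuous and strictly increasing. Taking $m=1$ gives $t_\delta(v)\le2v+2B^2\log(2/\delta)$, which has the same form as the clock bound in \cite{FHPQW26}. For a sharper estimate, let $L=\log(2/\delta)+\log\log(e+v/B^2)$ and take the least $m\ge1$ with $2^m\ge\sqrt{v/(B^2L)}$. This gives $t_\delta(v)\le v+O(B\sqrt{vL}+B^2L)$, so
\begin{equation}\label{eq:clockbound}
\sqrt{t_\delta(v)}\le\sqrt v+O(B\sqrt L).
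\end{equation}
In particular $t_\delta(v)\to v$ as $B\to0$.

\begin{lemma}[Regret template]\label{lem:template}
Let $c\ge1$, and suppose that $u_i(x,t)\ge c$ whenever $x>F_i(t)$, where each $F_i$ is a boundary. At every round of \BP, the number of experts $i$ that violate $F_i\circ t_{\delta/c}$ is at most $\bigl(\sum_iu_i(0,0)+N\delta\bigr)/c$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:discrete} and $\langle\bp_j,\br_j\rangle=0$ show that $\sum_i\phi_i(x_{j,i},V_j(i))$ never increases. Its terms are nonnegative, and it starts at no more than $\sum_iu_i(0,0)+N\delta$ because $\Lambda(0,0)=1$. Suppose $x>F_i(t_{\delta/c}(v))$. For $t\le t_{\delta/c}(v)$ we have $u_i(x,t)\ge c$. For larger $t$, the index attaining the minimum in \eqref{eq:clock} gives $\delta\Lambda(t,v)\ge c$. Hence $\phi_i(x,v)\ge c$.
\end{proof}

\section{Main results}\label{sec:results}

\begin{theorem}[Characterization]\label{thm:main}
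Let $N\ge2$, $k\in[N]$ and $B>0$, and let $F_1,\dots,F_N$ be boundaries.
\begin{enumerate}
\item[(a)] If $\sum_i\Cr(F_i)+N\delta<k$ for some $\delta>0$, then under \BP$(u_{F_1},\dots,u_{F_N};\delta)$, at every round, fewer than $k$ experts have $x_{T,i}>F_i\bigl(t_\delta(V_T(i))\bigr)$.
\item[(b)] If $\sum_i\Cr(F_i)>k$, then for every algorithm there is a finite loss sequence after which each of the $k$ best experts has $x_{T,i}>F_i(V_T(i))$.
\end{enumerate}
\end{theorem}

Part (a) is Lemma~\ref{lem:template} with $c=1$. Part (b) is proved in Section~\ref{sec:lower}. It has no error term and holds for every $B$. For $k=1$ it shows that every valid family of regret bounds comes from a prior on the experts, namely the weights $\Cr(F_i)$, whose sum is at most $1$. This remains true if the bound is demanded only for the best expert. The next three corollaries are proved in Appendix~\ref{app:corollaries}.

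\begin{corollary}[The iterated logarithm]\label{cor:lil}
Let $N\ge2$ and let the losses lie in $[0,1]$.
\begin{enumerate}
\item[(a)] Let $\psi:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. There are a constant $C$ and an algorithm with $x_{T,i}\le C+\sqrt{V_T(i)}\,\psi(V_T(i))$ for all $i$, all $T$ and all loss sequences if and only if
\[
J(\psi):=\int_1^\infty\psi(t)\,e^{-\psi(t)^2/2}\,\frac{dt}t<\infty .
\]
\item[(b)] Let $0<c<2$ and let $T$ be large enough in terms of $c$ and $N$. For every algorithm, which may depend on $T$, there is a sequence of length $T$ whose best expert $i$ satisfies
\[
x_{T,i}>\sqrt{c\,V_T(i)\log\log T}+T^{1/20}.
\]
\end{enumerate}
\end{corollary}

For example, a bound that equals $\sqrt{V(2\log\log V+a\log\log\log V)}+O(1)$ for large $V$ is achievable exactly when $a>3$.

\paragraph{Comparator variance versus shared variance.}
There is no iterated logarithm in the bound $O(\sqrt{T\log N})$. Nor is there one in the bound of order $\sqrt{(V_T+\log N)\log(1/\epsilon)}$ announced in \cite{FHPQW26} for a curvature variance $V_T$ shared by all experts. Corollary~\ref{cor:lil} shows that the corresponding statement for $V_T(i)$ is false, with any constant, already for $N=2$.

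\begin{corollary}[Minimax regret under a variance budget]\label{cor:minimax}
Let $1\le k<N$, $\epsilon=k/N$ and $V\ge B^2$. Let $R^*$ be the infimum of all $c\ge0$ for which some algorithm ensures that, at every round, fewer than $k$ experts have both $V_T(i)<V$ and $x_{T,i}>c$. Then, with an absolute implied constant,
\[
z_\epsilon\sqrt V\ \le\ R^*\ \le\ z_\epsilon\sqrt V+O\Bigl(B\log\frac{2V}{\epsilon B^2}\Bigr),
\qquad\text{where }\Pr(|W_1|>z_\epsilon)=\epsilon.
\]
\end{corollary}

For the best of $2$, $3$ and $10$ experts, the constants are about $0.674$, $0.967$ and $1.645$.

\begin{corollary}[Squint-type bounds cannot be improved]\label{cor:squint}
Let $\pi$ be as in \eqref{eq:mixture}. For $\epsilon\in(0,1)$ define $F^\pi_\epsilon$ by $u^\pi(F^\pi_\epsilon(t),t)=1/\epsilon$.
\begin{enumerate}
\item[(a)] Under \BP$(u^\pi,\dots,u^\pi;\delta)$, for all $k$ and $T$ simultaneously, fewer than $k$ experts violate $F^\pi_{\epsilon}\circ t_{\delta\epsilon}$, where $\epsilon=k/((1+2\delta)N)$. For $k<N$, this boundary tends to $F^\pi_{k/N}$ as $B\to0$ and then $\delta\to0$.
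\item[(b)] Let $k<N$, and let $F\le F^\pi_{k/N}$ be a boundary other than $F^\pi_{k/N}$. For every $B>0$ and every algorithm, nature can make the $k$ best experts violate $F$.
\end{enumerate}
\end{corollary}

\paragraph{General second order guarantees.}
Many bounds couple the experts or use the off-diagonal entries of $\Sigma_T$. Call $G(\bx,\Sigma)$, defined for $\bx\in\R^N$ and $\Sigma\succeq0$, an \emph{excess function} if
\begin{enumerate}
\item[(i)] it is nondecreasing in $\bx$ and nonincreasing in $\Sigma$;
\item[(ii)] $G(\bx+c\one,\Sigma)=G(\bx,\Sigma)+c$ for all $c\in\R$;
\item[(iii)] it is uniformly continuous on $\R^N\times\{\tr\Sigma\le H\}$ for each $H$.
\end{enumerate}
It measures the amount by which a guarantee is missed. One example is $\max_{w\in\Delta^{N-1}}\{\langle w,\bx\rangle-F(w,\Sigma)\}$, where $F$ is continuous and nondecreasing in $\Sigma$. This covers PAC-Bayesian bounds with variance $\sum_iw_i\Sigma_{ii}$ or $w^\top\Sigma w$. Another is the $k$-th largest of the numbers $x_i-F_i(\Sigma_{ii})$, for finite continuous boundaries. A maximum of such functions over $k$ expresses simultaneous quantile bounds.

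Let $\Val_G(B,H)$ be the infimum over algorithms of the supremum of $G(\bx_T,\Sigma_T)$. The supremum is over all $T\ge0$ and all loss sequences for which $\tr\Sigma_T\le H$ and $\bx_j\ge-H\one$ for $j\le T$. Let $\mathcal M$ be the class of It\^o martingales $M_t=\int_0^t\sigma_s\,dW_s$, $t\in[0,1]$, on any filtered probability space. Here $W$ is $N$-dimensional, $\sigma$ is a bounded, progressively measurable $N\times N$ matrix process, and the coordinates of $M$ are bounded below by a constant.

\begin{theorem}[It\^o martingales are the worst case]\label{thm:ito}
For every $N$ and every excess function $G$,
\[
\lim_{H\to\infty}\ \lim_{B\to0}\ \Val_G(B,H)\ =\ \sup_{M\in\mathcal M}\ \essinf\,G\bigl(M_1,[M]_1\bigr).
\]
\end{theorem}

Both limits are monotone. Hence the right side, in which no learner appears, is a lower bound for the unrestricted game at every step size $B$. The proof is in Appendix~\ref{app:ito} and is independent of Theorem~\ref{thm:main}.

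\section{Controlling the discretization error}\label{sec:discretization}

\begin{proof}[Proof of Lemma~\ref{lem:discrete}]
We use Skorokhod's embedding of a two-point law. Fix $a,b\in(0,B]$ and let $\tau$ be the exit time of $W$ from $(-b,a)$. Let $\alpha\in(0,1/2]$ and $\lambda=\alpha/B^2$. The process $e^{\lambda s}\cos(\sqrt{2\lambda}\,W_s)$ is a martingale, and it is positive up to time $\tau$ because $\sqrt{2\lambda}\,B\le1$. Its expectation at $\tau$ is therefore at most $1$. For $|w|\le B$ we have $\lambda w^2\le\alpha$, so
\[
\cos(\sqrt{2\lambda}\,w)\ge1-\lambda w^2\ge\exp\Bigl(-\frac{\lambda w^2}{1-\alpha}\Bigr).
\]
Thus $\E\exp\bigl(\lambda(\tau-W_\tau^2/(1-\alpha))\bigr)\le1$. Applying this to each $\alpha_m$ gives $\E\,\Lambda(t+\tau,v+W_\tau^2)\le\Lambda(t,v)$. For every $t\ge0$, it follows that
\[
\E\,\phi(x+W_\tau,v+W_\tau^2)
\le\E\bigl[u(x+W_\tau,t+\tau)+\delta\Lambda(t+\tau,v+W_\tau^2)\bigr]
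\le u(x,t)+\delta\Lambda(t,v).
\]
Take the infimum over $t$. Since $W_\tau=a$ with probability $b/(a+b)$ and $W_\tau=-b$ otherwise, we get
\[
\frac{\phi(x+a,v+a^2)-\phi(x,v)}a\ \le\ \frac{\phi(x,v)-\phi(x-b,v+b^2)}b .
\]
The right side is finite. It is nonnegative because $\phi$ is nondecreasing in $x$ and nonincreasing in $v$. Its infimum over $b$ is $g(x,v)$, which thus lies between the two sides for all $a,b$. This is the claim for $r=a$ and for $r=-b$.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

We prove a finite version that also counts rounds. Shifting the boundaries slightly keeps the play inside a region where the crossing probabilities are smooth.

\begin{lemma}[Pairing adversary]\label{lem:pairing}
Let $\eta,\gamma\in(0,1]$ and $H\ge1$, and suppose that
\begin{equation}\label{eq:surplus}
\sum_{i=1}^N\Pr\bigl(W_t>F_i(t+\eta)+\eta\text{ for some }t\le H\bigr)\ge k+\gamma.
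\end{equation}
Against any algorithm, nature can reach a round at which at least $k$ experts $i$ violate $F_i$. It needs $O(H^3)$ rounds, and $\|\bx\|_\infty=O(H^2)$ at the end. The implied constants depend only on $N,B,\eta,\gamma$.
\end{lemma}

\begin{proof}
Put $\rho=\eta\sqrt{\gamma/(4N)}$. For $-\eta\le t\le H+\rho^2$ define
\[
u_i(x,t)=\Pr\bigl(x+W_{s-t}>F_i(s+\eta)+\eta\text{ for some }s\in[t,H+\rho^2]\bigr).
\]
By \eqref{eq:surplus}, $\sum_iu_i(0,0)\ge k+\gamma$. Call expert $i$, with regret $x$ and variance $v$, \emph{live} if $x\le F_i(v)$ and $v\le H$.

\emph{Smoothness at live states.} Let $(x,v)$ be live. On the box $|y-x|\le\rho$, $|t-v|\le\rho^2$ we have $y\le F_i(t+\eta)+\eta$, so no crossing occurs in this box. By the strong Markov property, $u_i$ is given inside the box by the expectation of its value at the exit point. It is therefore smooth there and solves \eqref{eq:bhe}. Since $0\le u_i\le1$, the interior estimates for the heat equation \cite[\S2.3.3]{Eva10} give $|\partial_x^a\partial_t^bu_i|\le C_{a,b}\,\rho^{-a-2b}$ on $|y-x|\le\rho/2$, $|t-v|\le\rho^2/4$. The second derivative of $r\mapsto u_i(x+r,v+r^2)$ at $0$ is $\partial_{xx}u_i+2\partial_tu_i=0$. Taylor's theorem yields an absolute constant $C_0$ with
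\begin{equation}\label{eq:taylor}
u_i(x+r,v+r^2)\ge u_i(x,v)+r\,\partial_xu_i(x,v)-C_0|r|^3/\rho^3\qquad\text{for }|r|\le\rho/2.
\end{equation}

\emph{The strategy.} Let $h=\min\{B/2,\ \rho/2,\ \gamma\rho^3/(16C_0NH)\}$. While there are two live experts $i\ne i'$, nature proceeds as follows. Given $\bp$, it takes $\br$ supported on $\{i,i'\}$ with $\|\br\|_2=h$ and $\langle\bp,\br\rangle=0$. It chooses the sign of $\br$ so that $r_i\partial_xu_i+r_{i'}\partial_xu_{i'}\ge0$ at the current states. It then plays $\bell=-\br$. This loss vector has range at most $2h\le B$, and the resulting regret increment is exactly $\br$.

Only live experts move, so every variance stays at most $H+h^2\le2H$. Each round adds $h^2$ to the sum of the variances. Hence play stops within $2NH/h^2=O(H^3)$ rounds, with $\|\bx\|_\infty\le2NH/h=O(H^2)$. By \eqref{eq:taylor}, the total $\sum_iu_i$ falls by at most
\[
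\frac{2NH}{h^2}\cdot\frac{2C_0h^3}{\rho^3}\le\frac\gamma4 .
\]

\emph{Counting violations.} At the end at most one expert is live. An expert that is neither live nor violating has $x\le F_i(v)$ and $H<v\le H+\rho^2$. By Kolmogorov's maximal inequality, such an expert has
\[
u_i(x,v)\le\Pr\Bigl(\max_{s\le\rho^2}W_s>\eta\Bigr)\le\frac{\rho^2}{\eta^2}=\frac\gamma{4N}.
\]
If $n$ experts are violating, then $k+\gamma-\gamma/4\le n+1+\gamma/4$. So $n>k-1$.
\end{proof}

\begin{lemma}[Promotion]\label{lem:promotion}
Let $S\subset[N]$ and $0<h\le B$, and suppose the current regrets differ from each other by at most $D$. In $\lfloor D/h\rfloor+1$ rounds nature can put every expert of $S$ strictly ahead of all others. For $i\in S$ the regret does not decrease, and the variance grows by at most $h(D+h)$.
\end{lemma}

\begin{proof}
Give loss $0$ to the experts in $S$ and loss $h$ to the rest. In each round every $i\in S$ gains $h$ on the rest, and $0\le r_i\le h$.
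\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
As $\eta\downarrow0$ and $H\uparrow\infty$, the events in \eqref{eq:surplus} increase to the crossing events, by right-continuity. So \eqref{eq:surplus} holds for some $\eta,\gamma,H$, and Lemma~\ref{lem:pairing} produces a set $S$ of $k$ violating experts. Apply Lemma~\ref{lem:promotion} to $S$. The violations are strict and the boundaries are right-continuous, so the violations persist if $h$ is small enough.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{enumerate}
\item Theorem~\ref{thm:main} treats one quantile at a time, and Corollary~\ref{cor:squint} treats all quantiles for the level sets of one mixture. For an arbitrary family with one boundary per quantile, Theorem~\ref{thm:ito} gives a criterion but not a formula. Is there an explicit one?
\item The shared variance of \cite{FHPQW26} is not a function of $\Sigma_T$, so our theorems do not cover it. Suppose the learner chooses the weights that define this variance. Is the game then equivalent to a control problem for martingales with $d[M]_{ii}\le dt$ for all $i$?
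\end{enumerate}

\appendix

\section{Proofs of the corollaries}\label{app:corollaries}

We use two classical facts. \emph{Kolmogorov's test} \cite[\S\S1.8, 4.12]{IM65}: if $\psi$ is eventually positive, continuous and nondecreasing, then the probability that $W_t>\sqrt t\,\psi(t)$ for arbitrarily large $t$ is $0$ when $J(\psi)$ converges and $1$ when it diverges. \emph{The Darling--Erd\H{o}s theorem} \cite{DE56} implies that $(2\log\log S)^{-1/2}\sup_{1\le s\le S}W_s/\sqrt s\to1$ in probability as $S\to\infty$.

\begin{proof}[Proof of Corollary~\ref{cor:lil}]
(a) Suppose $J(\psi)=\infty$ and let $C\ge0$. The laws of $(W_t)_{t\ge1}$ and $(W_t-C)_{t\ge1}$ have the same null sets. So the boundary $C+\sqrt t\,\psi(t)$ has crossing probability $1$, and Theorem~\ref{thm:main}(b) applies with $k=1$.

Suppose $J(\psi)<\infty$. Replacing $\psi$ by $\min\{\psi,\log(e+t)\}$ keeps $J$ finite, so assume $\psi(t)\le\log(e+t)$. Take $\delta=1/(4N)$. Let $w$ be the inverse of $t_\delta$, extended by $0$ on $[0,t_\delta(0)]$, and put $F_0=\sqrt w\,\psi(w)$. By \eqref{eq:clockbound}, $w(t)\ge t-t^{3/4}$ for large $t$. For such $t$,
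\[
F_0(t)\ge\sqrt t\,\tilde\psi(t),\qquad\text{where }\tilde\psi(t)=(1-t^{-1/4})\,\psi(t/2).
\]
The function $\tilde\psi$ is eventually nondecreasing and $\tilde\psi(t)^2=\psi(t/2)^2-o(1)$, so $J(\tilde\psi)<\infty$. Hence $\sup_t(W_t-F_0(t))$ is almost surely finite, and $\Cr(C+F_0)<1/(2N)$ for large $C$. Theorem~\ref{thm:main}(a) with $k=1$ gives the bound $C+F_0(t_\delta(v))=C+\sqrt v\,\psi(v)$.

(b) Let $F(v)=\sqrt{c(v+1)\log\log T}+T^{1/20}$, $H=T^{1/5}$ and $\eta=1$. Uniformly for $t\in[T^{1/10},H]$,
\[
F(t+1)+1\le(1+o(1))\sqrt{c\,t\log\log T}.
\]
By Brownian scaling and the Darling--Erd\H{o}s theorem, each probability in \eqref{eq:surplus} tends to $1$. So \eqref{eq:surplus} holds with $k=1$ and $\gamma=1/2$ for large $T$. Lemma~\ref{lem:pairing} produces an expert violating $F$, with all regrets within $D=O(H^2)$ of each other. Lemma~\ref{lem:promotion} with $h=1/(D+1)$ makes this expert the best and adds at most $1$ to its variance. In total this takes $O(H^4)=o(T)$ rounds. Fill the remaining rounds with zero losses.
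\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Let $F_{c,V}$ equal $c$ on $[0,V)$ and $\infty$ afterwards. By the reflection principle, $\Cr(F_{c,V})=\Pr(|W_1|>c/\sqrt V)$. This exceeds $\epsilon$ when $c<z_\epsilon\sqrt V$, so Theorem~\ref{thm:main}(b) gives the lower bound.

For the upper bound let $\beta=B/\sqrt V\le1$ and $\delta=\epsilon\beta/2$. Theorem~\ref{thm:main}(a), applied to $F_{c,\,t_\delta(V)}$, gives $R^*\le z_{\epsilon-\delta}\sqrt{t_\delta(V)}$. The function $z\mapsto\log\Pr(|W_1|>z)$ has slope at most $-\sqrt{2/\pi}$ on $[0,\infty)$, so $z_{\epsilon-\delta}\le z_\epsilon+O(\beta)$. With $L'=\log(2V/(\epsilon B^2))$ we have $z_\epsilon=O(\sqrt{L'})$, and \eqref{eq:clockbound} gives $\sqrt{t_\delta(V)}\le\sqrt V+O(B\sqrt{L'})$. Multiplying out yields $R^*\le z_\epsilon\sqrt V+O(BL')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:squint}]
The function $u^\pi$ is continuous, decreases in $t$, and increases strictly from $0$ to $\infty$ in $x$. So $F^\pi_\epsilon$ is a positive continuous boundary, and it is continuous in $\epsilon$. Part (a) is Lemma~\ref{lem:template} with $c=1/\epsilon$, since $(1+\delta)\epsilon N<k$.

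For (b) put $\epsilon=k/N$. The continuous martingale $u^\pi(x+W_s,t+s)$ tends to $0$, because $\pi$ has no atom at $0$. Hence, from a point $(x,t)$ below $F^\pi_\epsilon$, the crossing probability is exactly $\epsilon\,u^\pi(x,t)<1$ \cite{RS70}. In particular $\Cr(F^\pi_\epsilon)=\epsilon$. By right-continuity, $F(t_1)<F^\pi_\epsilon(t_1)$ for some $t_1>0$. With positive probability $W$ stays strictly below $F^\pi_\epsilon$ on $[0,t_1]$ and has $W_{t_1}>F(t_1)$. Given this, it has positive probability of never crossing $F^\pi_\epsilon$. Therefore $\Cr(F)>\epsilon$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:ito}}\label{app:ito}

\subsection{From a winning adversary to an It\^o martingale}

Fix $H$ and $c<\lim_{B\to0}\Val_G(B,H)$. We construct $M\in\mathcal M$ with $G(M_1,[M]_1)\ge c$ almost surely.

\paragraph{Step 1: a finite supermartingale.}
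We use a separation argument in the manner of Blackwell \cite{Bla56}. Fix $B$. For a state $s=(\bx,\Sigma)$ write $s\oplus\br=(\bx+\br,\Sigma+\br\br^\top)$. Let $\mathcal O$ be the set of states with $\min_ix_i>-H-1$ and $\tr\Sigma<H+1$, and let $U_0=\{s\in\mathcal O:G(s)>c\}$. Let $U_{n+1}$ consist of those $s\in\mathcal O$ for which some finitely supported random vector $\br\in(-2B,2B)^N$ has $\E\br\le0$ and $s\oplus\br\in U_n$ surely. These sets are relatively open, and they increase because $\br=0$ is allowed. Let $U$ be their union.

Take $s\in\mathcal O\setminus U$. The set $\mathcal A=\{\br\in(-2B,2B)^N:s\oplus\br\in U\}$ is open, and its convex hull misses the nonpositive orthant. By separation, some $\bp\in\Delta^{N-1}$ has $\langle\bp,\br\rangle>0$ for all $\br\in\mathcal A$. If the learner plays $\bp$, the regret increment is orthogonal to $\bp$, so the next state is outside $U$. If the initial state were outside $U$, this strategy would give $\Val_G(B,H)\le c$, which is false.

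So the initial state is in some $U_n$. Unrolling the definition gives a supermartingale $X_0=0,X_1,\dots,X_n$ on a finite probability space. Its increments are bounded by $2B$, the pair $(X_j,[X]_j)$ stays in $\mathcal O$, and $G(X_n,[X]_n)>c$ surely.

\paragraph{Step 2: removing the drift.}
Write $X=Y-D$ for the Doob decomposition. The increments of $D$ lie in $[0,2B]^N$, and $\E D_{n,i}=-\E X_{n,i}\le H+1$. Hence $\E\tr[D]_n\le2BN(H+1)$. By Cauchy--Schwarz, $[Y]_n-[X]_n\to0$ in probability as $B\to0$. Also $Y\ge X$, so $Y\ge-(H+1)\one$ and $G(Y_n,[X]_n)>c$.

\paragraph{Step 3: the limit.}
Let $\tau_t=n\wedge\min\{j:\tr[Y]_j>t\}$ and $M^B_t=Y_{\tau_t}$. This is a right-continuous martingale whose initial value and jumps are at most $4B$ in each coordinate. Along every path,
\[
\tr[M^B]_t-\tr[M^B]_s\le t-s+16NB^2\qquad(s\le t).
\]
By Aldous' criterion \cite[Theorem VI.4.5]{JS03}, $M^B$ converges in law along some sequence $B\to0$, and the limit $M$ is continuous. A limit in law of martingales with uniformly bounded jumps is a local martingale, and the quadratic covariations converge jointly with the processes \cite[\S\S IX.1 and VI.6]{JS03}. Thus $M\ge-(H+1)\one$ and $\tr[M]$ is $1$-Lipschitz. By \cite[Theorem 3.4.2]{KS91}, on an extended probability space $M$ is an It\^o integral with a bounded integrand.

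With probability tending to $1$ we have $\tau_{H+2}=n$. So $(Y_n,[X]_n)$ converges in law to $(M_{H+2},[M]_{H+2})$. The set $\{G\ge c\}$ is closed, and hence contains the limit almost surely. Rescaling time to $[0,1]$ proves the inequality ``$\le$'' of the theorem.

\subsection{From an It\^o martingale to a winning adversary}

A \emph{binary martingale} starts at $0$ and has finitely many increments. Given the past, each increment is $\pm\bz$ with equal probability, where $\bz$ is determined by the past. We first show that nature can imitate one step of such a martingale, whatever the learner does.

\begin{lemma}[Imitation]\label{lem:imitation}
Let $\|\bz\|_\infty\le\min\{1,B/2\}$ and $\kappa\in(0,1)$. In a bounded number of rounds, nature can make the regret vector increase by at least $\bz-\kappa\one$ or by at least $-\bz-\kappa\one$, while $\Sigma$ increases by at most $\bz\bz^\top+15N\kappa I$. Meanwhile no regret falls by more than $2$.
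\end{lemma}

\begin{proof}
Nature plays losses $-h\bz$ with $|h|\le1$. With $a=\langle\bp,\bz\rangle$, the regret increment is $h(\bz-a\one)$. The cumulative increment thus has the form $s\bz+y\one$, starting from $s=y=0$. Let $h_0=1/\lceil\kappa^{-2}\rceil$. While $|s|<1$ and $y<2$, nature acts as follows.
\begin{itemize}
\item If $|a|>\kappa$, it takes a small step $h=-h_0\sign(a)$. This raises $y$ by at least $h_0\kappa$.
\item If $|a|\le\kappa$, it takes a final step that moves $s$ to a nearest point of $\{-1,1\}$. This lowers $y$ by at most $\kappa$.
\end{itemize}
Throughout, $s\in[-1,1]$ is a multiple of $h_0$ and $y\ge-\kappa$. At the end either $|s|=1$, or $y\ge2$ and so $s\bz+y\one\ge\bz$. There are at most $3/(h_0\kappa)$ small steps. Each adds at most $4Nh_0^2$ to $\tr\Sigma$, for a total of at most $12N\kappa$. The final step adds at most $(\bz-a\one)(\bz-a\one)^\top\preceq\bz\bz^\top+3N\kappa I$.
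\end{proof}

In Lemma~\ref{lem:imitation} the learner can decide which sign occurs. We therefore need a binary martingale that succeeds on \emph{every} path. A random walk approximation succeeds only with high probability, and we insure its bad paths by adding a scalar martingale to all coordinates.

\begin{lemma}[Insurance]\label{lem:insurance}
Let $M\in\mathcal M$ satisfy $M\ge-A\one$, $\tr\sigma\sigma^\top\le A$ and $G(M_1,[M]_1)\ge c$ almost surely. Put $A'=2A+4N$. For every $\eta\in(0,1)$ there are binary martingales $X'$, with arbitrarily small increments, such that on every path $X'\ge-(A+3)\one$, $\tr[X']\le A'$, and finally $G(X',[X'])\ge c-3\eta$.
\end{lemma}

\begin{proof}
\emph{Constants.} Choose $C\ge1$ with $G(0,A'I)+C-A-3\ge c$. Let $\theta\in(0,1]$. If $\tr[X]\le A$ and $Y$ is a scalar process with $[Y]\le2\theta$, then $\tr[X+Y\one]\le A'$ and
\[
\bigl\|[X+Y\one]-[X]\bigr\|\le2\sqrt{2AN\theta}+2N\theta.
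\]
Choose $\theta$ so small that such a change in $\Sigma$ changes $G$ by at most $\eta$. Put $\lambda=4C/\theta$.

\emph{A penalty.} Enlarge the state to $(\bx,\Sigma,m)$, where $m$ is the running maximum of $\max_i(-x_i)$. Use the norm $\max\{\|\bx\|_\infty,|m|\}+\|\Sigma\|$. Driving two states by the same increments does not increase their distance. By uniform continuity, the sets
\[
\{m\le A,\ G\ge c,\ \tr\Sigma\le A\}\qquad\text{and}\qquad\{m\ge A+1\}\cup\{G\le c-\eta,\ \tr\Sigma\le A\}
\]
are a positive distance apart. Take a Lipschitz function $\xi$ with values in $[0,C]$ that equals $0$ on the first set and $C$ on the second. Then $f=e^{\lambda\xi}\ge1$ is bounded and Lipschitz, and $f=1$ almost surely at the final state of $M$.

\emph{A random walk.} Approximate $\sigma$ in $L^2$ by an adapted process that is constant on $n$ equal time intervals and takes values in a finite subset $\mathcal S$ of $\{\sigma:\tr\sigma\sigma^\top\le A\}$. By Doob's inequality we can arrange that the final state has $\E f\le1+\eta/2$. Define $f_n=f$, and let $f_{l-1}(s)$ be the minimum over $\sigma\in\mathcal S$ of the expectation of $f_l$ after $s$ has been driven by $\sigma W$ for time $1/n$. Then $f_0(0)\le1+\eta/2$. Every $f_l$ obeys the same bounds and Lipschitz constant as $f$.

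In this recursion, replace $W$ on each interval by a walk of $NK$ steps of size $\pm(nK)^{-1/2}$ that cycles through the $N$ coordinates. An interval still adds exactly $\sigma\sigma^\top/n$ to $\Sigma$. By Donsker's theorem, the law of the interpolated walk converges to that of $W$ in the bounded-Lipschitz metric on paths. So the new value functions converge uniformly to the $f_l$ as $K\to\infty$, and they have the same Lipschitz bound. For large $K$, the optimal choices of $\sigma$ define a binary martingale $X$ with increments $O(K^{-1/2})$, with $\tr[X]\le A$, and with $\E f\le1+\eta$ at its final state.

\emph{The insurance.} Let $Z_j$ be the conditional expectation of the final value of $f$ after $j$ steps, and let $Q_j=\lambda^{-1}\log Z_j\in[0,C]$. Then $Q_0\le\eta$. Given the first $j$ steps, $Z_{j+1}$ is a function of the next state with the same Lipschitz bound as $f$. Since $Z\ge1$, the two possible values $Q^\pm$ of $Q_{j+1}$ differ by $O(K^{-1/2})$.

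Let $Y_0=0$, and let $\Delta Y=\pm(Q^+-Q^-)/2$ on the corresponding branches. Then $X'=X+Y\one$ is a binary martingale with increments $O(K^{-1/2})$. The identity $e^{\lambda Q_j}=\frac12(e^{\lambda Q^+}+e^{\lambda Q^-})$ gives
\[
Q_{j+1}-Q_j=\Delta Y-\lambda^{-1}\log\cosh(\lambda\,\Delta Y)\le\Delta Y-\tfrac\lambda4(\Delta Y)^2
\]
once $K$ is so large that $\lambda|\Delta Y|\le1$. Summing, on every path,
\begin{equation}\label{eq:insurance}
Y_j\ge Q_j-\eta+\tfrac\lambda4[Y]_j .
\end{equation}

Stop at the first time when $[Y]_j\ge\theta$ or $Q_j=C$, or at the end if there is no such time. Note that $m\ge A+1$ forces $Q_j=C$. So, for large $K$, up to the stopping time we have $[Y]\le2\theta$ and $X\ge-(A+2)\one$. With \eqref{eq:insurance}, this gives $X'\ge-(A+3)\one$ and $\tr[X']\le A'$.

If one of the two stopping conditions is met, \eqref{eq:insurance} gives $Y\ge C-1$. Then $X'\ge(C-A-3)\one$, and $G(X',[X'])\ge c$ by the choice of $C$. Otherwise $\xi<C$ at the final state, so $G(X,[X])>c-\eta$. Since $Y\ge-\eta$, the choice of $\theta$ gives $G(X',[X'])\ge c-3\eta$.
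\end{proof}

We can now prove the inequality ``$\ge$''. Let $M\in\mathcal M$ and $c=\essinf G(M_1,[M]_1)$, take $A$ and $A'$ as in Lemma~\ref{lem:insurance}, and put $H=A'+6$. Given $B$ and $\eta$, take $X'$ from that lemma with increments at most $\min\{1,B/2\}$, and let $d$ be its number of steps. Nature applies Lemma~\ref{lem:imitation} $d$ times, each time following the branch of $X'$ that was realized. At the end,
\[
\bx\ge X'_d-d\kappa\one\qquad\text{and}\qquad\Sigma\preceq[X']_d+15Nd\kappa I .
\]
For small $\kappa$, the play satisfies $\bx_j\ge-H\one$ and $\tr\Sigma_j\le H$ throughout, and ends with $G\ge c-4\eta$. Since $\eta$ is arbitrary, $\Val_G(B,H)\ge c$ for every $B>0$. This completes the proof of Theorem~\ref{thm:ito}. \qed

\end{document}
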